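\documentclass[12pt]{article}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\lab}{\operatorname{lab}}

\begin{document}
\parindent=0pt
\parskip6pt

\title{Search for a moving target with secret and leaked searches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players take random turns searching for an object that moves over finitely many states, independently of the play. If all searches are public, a player who gets each turn with probability $q$ can guarantee to win with probability $q$. We ask what he can guarantee if he does not see his opponent's searches, while each of his own leaks with probability $\rho$. Let $r=q/(1-q)$. For every $\rho>0$, the worst case over all laws of motion, Markov or not, is exactly $1-(1-e^{-r})/r$. For $\rho=0$ and $q\le 1/2$ it is exactly $r/2$. Between equal players, an arbitrarily small leak thus lowers the guarantee from $1/2$ to $1/e$. Secrecy can also favour the weaker player: for $\rho=0$ and $q\le 1/2$, some time-varying Markov chain lets him guarantee more than $q$ if and only if $1/q$ is not an integer.\medskip

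\noindent\textbf{Keywords:} Search game; Moving target; Imperfect monitoring; Espionage; Value of information.
\end{abstract}

\section{Introduction}

In the search game of Duvocelle, Flesch, Shi and Vermeulen \cite{DFSV}, a randomly drawn player inspects one location per period, and whoever finds a moving object wins. They prove that a player who is drawn with probability $q$ guarantees a winning probability of $q$ by always inspecting a most likely location. This holds for every law of motion, including laws that depend on the object's entire past.

To know which location is most likely, however, a player must know where his rivals have already failed. Firms in a patent race do not usually publish their failures. We therefore ask: \emph{how much of his share $q$ does a player keep when he cannot see the searches of his opponent?}

We let each search of this player leak to the opponent with probability $\rho$. Write
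\[
r=\frac{q}{1-q},\qquad G(r)=1-\frac{1-e^{-r}}{r}.
\]
The table gives the infimum of his value over all finite state spaces and all laws of motion that are independent of the play. Its first row is from \cite{DFSV}, and the other two are Theorem \ref{thm:main}.
\begin{center}
\begin{tabular}{lcc}
\hline
Information & Worst-case value & At $q=1/2$\\
\hline
All searches are public & $q$ & $1/2$\\
All searches are secret ($\rho=0$), and $q\le 1/2$ & $r/2$ & $1/2$\\
Only his searches leak, with any $\rho\in(0,1]$ & $G(r)$ & $1/e$\\
\hline
\end{tabular}
\end{center}
For $\rho=0$ and $\rho=1$ these infima are approached by an object that does not move. For $0<\rho<1$ we construct a non-Markov motion under which a sparse sample of a player's searches is almost as useful to his opponent as the full list.

Secrecy does not always hurt the weaker player. Theorem \ref{thm:integer} shows that, for $\rho=0$ and $q\le1/2$, the stronger player keeps his share $1-q$ under every time-varying Markov chain if and only if $1/q$ is an integer.

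Sections \ref{literature}--\ref{example} contain the related literature, the model and an example. The two theorems are proved in Section \ref{results}. Section \ref{extensions} treats more players, overlooking and the size of the weaker player's gain, and Section \ref{conclusion} concludes.

\subsection{Related literature}\label{literature}

Search for an object that follows a Markov chain goes back to Pollock \cite{Pollock}, and competition between searchers to Nakai \cite{Nakai}. Garnaev \cite{Garnaev} studies two competitors who allocate search effort over finitely many locations. Alpern and Broom \cite{AB} study competitors who receive unreliable directions, and they review the field. The papers closest to this one are \cite{DFSV} and its counterpart with alternating turns \cite{DFStV}. In both, all searches are observed.

Unobserved searches for an immobile object, by equally fast players, appear in the ranking duel of Immorlica et al.\ \cite{duel} and in Korman and Rodeh \cite{KR}. The former concentrate on computing optimal strategies and on how badly a greedy algorithm can be beaten, and the latter on the probability that somebody finds the object. That each player can secure $1/2$ in a symmetric duel is standard, see \cite{duel}. Proposition \ref{prop:copy} adapts the underlying imitation argument to unequal players.

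The constant $1-1/e$ is familiar from the online matching theorem of Karp, Vazirani and Vazirani \cite{KVV}. The weight in the proof of Proposition \ref{prop:greedy} is a rescaling of the trade-off function $1-e^{x-1}$ that Mehta, Saberi, Vazirani and Vazirani \cite{MSVV} introduced for online allocation. We are not aware of earlier work that determines the guarantees above.

\subsection{The Model}\label{model}

\textbf{The Game.} The position of the object at period $t\in\N$ is a random element $X_t$ of a finite set $S$. Both players know the law $\mu$ of $X=(X_t)_{t\in\N}$. We call $\mu$ \emph{Markov} if $X$ is a time-varying Markov chain. This is the basic case of \cite{DFSV}, and general laws are among the extensions in Section 3.1 of that paper. By $\mu_n$ we denote the law of an object that is placed uniformly in one of $n$ states and stays there.

The active player at period $t$ is $J_t\in\{1,2\}$. The turns $J=(J_t)_{t\in\N}$ are independent of each other and of $X$, with $\PP(J_t=1)=q\in(0,1)$. The active player searches one state, and the search is a \emph{hit} if this state is $X_t$. The player with the first hit wins.

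\textbf{Information.} Both players see who is active. Player 1 never sees where player 2 searches. Each search of player 1 is immediately shown to player 2 with probability $\rho\in[0,1]$, independently of everything else. Player 1 is not told which searches leak.

\textbf{Strategies.} A pure strategy of player 1 specifies, for each $t$ and each $J_{<t}=(J_1,\dots,J_{t-1})$, the state that he searches if he is active at period $t$. A pure strategy of player 2 may also depend on the leaked searches and their periods. The pure strategies of a player form a countable product of finite sets. A strategy is a Borel probability measure on this compact space.

It is convenient to let the play continue forever, as if every search had failed. The sequence of turns and searches is then independent of $X$.

\textbf{Winning probabilities.} Let $\tau_i\in\N\cup\{\infty\}$ be the period of the first hit of player $i$. Under strategies $(\sigma_1,\sigma_2)$ the winning probabilities are $u_1=\PP(\tau_1<\tau_2)$ and $u_2=\PP(\tau_2<\tau_1)$. The \emph{value} is
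\[
v_\rho(\mu)=\sup_{\sigma_1}\inf_{\sigma_2}u_1(\sigma_1,\sigma_2).
\]
Proposition \ref{prop:value} justifies this name.

\subsection{An illustrative example}\label{example}

Take $\mu_2$, so that the object is hidden in one of two boxes.

\textbf{Case 1: $\rho=0$.} A player who opens the boxes in random order needs one or two turns with equal probability, independently of the object and of his opponent. The opponent can do no better than to avoid repeating a box. Averaging over the four combinations gives
\[
v_0(\mu_2)=\tfrac14\big[q+(2q-q^2)+q^2+(3q^2-2q^3)\big]=q-\tfrac14q(1-q)(1-2q).
\]
Here secrecy favours the stronger player.

\textbf{Case 2: $\rho=1$.} Again it is optimal to choose the first box at random. If player 1 starts and fails, both players know where the object is, and player 1 wins with probability $q$. If player 2 starts and fails, player 1 must succeed before player 2 is active again, which has probability $(q+q^2)/2$. Hence
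\[
v_1(\mu_2)=q\cdot\frac{1+q}{2}+(1-q)\cdot\frac{q+q^2}{4}=q-\tfrac14q(1-q)^2.
\]
At $q=1/2$ this equals $15/32$.

The example raises two questions. How large can these losses be? And does secrecy always favour the stronger player?

\section{Guarantees under secret and leaked searches}\label{results}

We first establish the value and the general bounds, and then turn to the two theorems.

\begin{prop}\label{prop:value}
For all $\mu$, $q$ and $\rho$, we have $\sup_{\sigma_2}\inf_{\sigma_1}u_2=1-v_\rho(\mu)$. In particular, if every strategy of player 2 has a reply under which $u_2\le c$, then $v_\rho(\mu)\ge1-c$.
\end{prop}

\textsc{Proof.} Kneser's theorem \cite{Kneser} states that $\min_A\sup_B f=\sup_B\min_A f$ whenever $A$ and $B$ are convex, $A$ is compact, and $f$ is affine in each variable and lower semicontinuous on $A$. The strategies of player 1 form a weakly compact convex set. The function $u_2$ is lower semicontinuous on it, being the supremum over $T$ of the probability of winning by period $T$. So $\sup_{\sigma_2}\inf_{\sigma_1}u_2=\inf_{\sigma_1}\sup_{\sigma_2}u_2$.

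It remains to show that $\sup_{\sigma_2}u_2=\sup_{\sigma_2}(1-u_1)$ for each $\sigma_1$. The inequality $\le$ is clear. Conversely, let $\sigma_2^T$ follow $\sigma_2$ up to period $T$ and search uniformly at random afterwards. The object is then found almost surely, so
\[
u_2(\sigma_1,\sigma_2^T)=1-u_1(\sigma_1,\sigma_2^T)\ge 1-u_1(\sigma_1,\sigma_2)-\PP(T<\tau_1<\infty).
\]
Since $\tau_1$ does not depend on the strategy of player 2, the last term vanishes as $T\to\infty$. \qed

In the next proof player 1 is still greedy, but he gives less weight to those trajectories of the object that his opponent has probably covered already.

\begin{prop}\label{prop:greedy}
For all $\mu$, $q$ and $\rho$, we have $v_\rho(\mu)\ge G(r)$.
\end{prop}

\textsc{Proof.} For $x\in[0,1]$ let $w(x)=(1-e^{-r(1-x)})/r$ and $W(x)=\int_0^xw$. The function $w$ is nonnegative and decreasing, and $1+w'=rw$. Therefore
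\begin{equation}\label{eq:identity}
x+w(x)-rW(x)=w(0)=1-G(r).
\end{equation}
Fix $\sigma_2$. We define a pure reply recursively. Let $F_t=\PP(\tau_2\le t\mid J,X)$, with $F_0=0$. This is a function of the turns and positions up to period $t$, and it involves only the choices of player 1 before period $t$. At period $t$, player 1 chooses a state $s$ that maximizes
\[
z_t(s)=\E\big[\one\{\tau_1\ge t,\ X_t=s\}\,w(F_{t-1})\ \big|\ J_{<t}\big].
\]
Let $z_t^*$ be the maximum. Put $F^*=F_{\tau_1}$, where $F_\infty=\lim_tF_t$. As $\tau_1$ is a function of $(J,X)$, we have $u_2=\E F^*$.

\textsc{Step 1.} We have $r\,\E W(F^*)\le\E w(F^*)$.

\textsc{Proof of Step 1.} If $\tau_1=t$ then $F^*=F_{t-1}$. Hence $\E[\one\{\tau_1=t\}w(F^*)]=q\,\E z_t^*$.

Let $y_t(s)$ be the probability, given $J_{<t}$, that player 2 searches $s$ if he is active at period $t$. Then $0\le F_t-F_{t-1}\le\one\{J_t=2\}\,y_t(X_t)$. Since $W$ is concave,
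\[
\E\big[\one\{\tau_1\ge t\}\,(W(F_t)-W(F_{t-1}))\big]\le(1-q)\,\E\sum_{s\in S}y_t(s)z_t(s)\le(1-q)\,\E z_t^*.
\]
Multiply by $r$ and sum over $t$ to obtain the claim.

\textsc{Step 2.} We have $u_2\le 1-G(r)$.

\textsc{Proof of Step 2.} Substitute $x=F^*$ in \eqref{eq:identity}, take expectations and use Step 1.

Proposition \ref{prop:value} completes the proof. \qed

Without leaks, a player can do better by imitating his opponent.

\begin{prop}\label{prop:copy}
If $q\le1/2$, then $r/2\le v_0(\mu)\le 1/\lfloor 1/q\rfloor$ for every $\mu$.
\end{prop}

\textsc{Proof.} Note that $r\le 1$.

\textsc{Step 1.} We have $v_0(\mu)\ge r/2$.

\textsc{Proof of Step 1.} Fix $\sigma_2$. Player 1 privately generates imaginary turns $J'$. If $J_t=1$, he sets $J'_t=2$. If $J_t=2$, he sets $J'_t=1$ with probability $r$ and $J'_t=2$ otherwise. Thus $(J_t,J_t')$ equals $(1,2)$, $(2,1)$ and $(2,2)$ with probabilities $q$, $q$ and $1-2q$. He runs an independent copy of $\sigma_2$ on $J'$, and he carries out its search whenever he is really active.

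Let $\tau'$ be the period of the first hit of the copy, whether carried out or not. The pair $(\tau_2,\tau')$ is exchangeable, so $\PP(\tau'\le\tau_2)\ge1/2$. Let $D_t$ be the event that $\min(\tau_2,\tau')\ge t$ and that the copy would search $X_t$ at period $t$. It is independent of $(J_t,J'_t)$, and so
\[
\PP(\tau_1=t<\tau_2)\ge q\,\PP(D_t)=r\,\PP(\tau'=t\le\tau_2).
\]
Moreover, $\tau'=\infty$ implies $\tau_1=\infty$. Hence $1-u_2=\PP(\tau_1\le\tau_2)\ge r\,\PP(\tau'\le\tau_2)\ge r/2$, and Proposition \ref{prop:value} applies.

\textsc{Step 2.} We have $v_0(\mu)\le1/k$, where $k=\lfloor1/q\rfloor$.

\textsc{Proof of Step 2.} Fix $\sigma_1$. Player 2 runs $k-1$ independent copies of $\sigma_1$. He hands each of his turns to at most one copy, each copy being chosen with probability $r$. This is possible because $(k-1)r\le1$. On the remaining turns he searches arbitrarily. A copy regards itself as active exactly when it receives a turn.

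At each period, player 1 and the copies are active on disjoint events of probability $q$ each. Their $k$ first hitting times are therefore exchangeable. Player 1 wins only if his is strictly the smallest, so $u_1\le 1/k$. \qed

\begin{prop}\label{prop:static}
For fixed $q$ we have $v_0(\mu_n)\le \frac r2(1+\frac1n)$ and $v_1(\mu_n)\le G(r)+O(\frac{\log n}{n})$.
\end{prop}

\textsc{Proof.} In each step we give a strategy of player 2 and bound $u_1$ for an arbitrary pure strategy of player 1.

\textsc{Step 1.} The bound for $\rho=0$ holds.

\textsc{Proof of Step 1.} Player 2 searches the states in a uniformly random order. A search of player 1 that follows exactly $i\le n$ turns of player 2 wins with probability at most $\frac1n(1-\frac in)$. For each $i$, the expected number of such searches is $r$. Summing over $i$ gives the bound.

\textsc{Step 2.} The bound for $\rho=1$ holds.

\textsc{Proof of Step 2.} Player 2 searches uniformly among the states that nobody has searched. Let $a$ be the current number of these states, and $d\ge a$ the number of states that player 1 has not searched. By induction, given the past turns and the values of $a$ so far, the former set is a uniformly random $a$-subset of the latter. Let $c$ count the states that player 1 was the first to search. Then $nu_1$ is the expected value of $c$ when $a$ reaches $0$.

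Let $\varphi(y)=y-(1-e^{-ry})/r$, so that $\varphi'(y)=r(y-\varphi(y))\ge0$. Put $\Psi(a,d)=d\,\varphi(a/d)$ and $\Psi(0,0)=0$. With $y=a/d$, the partial derivatives of $\Psi$ are $\varphi'(y)$ and $\varphi(y)-y\varphi'(y)$, and its second derivatives are $O(1/d)$.

Suppose that $a\ge1$. A turn of player 2 changes $c+\Psi$ by $-\varphi'(y)+O(1/d)$. If player 1 searches a state that is new to him, then $d$ drops by one, and with probability $y$ one unit moves from $a$ to $c$. The expected change of $c+\Psi$ is then $y-\varphi(y)+O(1/d)$. If he repeats a state, the change is $0\le y-\varphi(y)$. So the expected change in one period is at most
\[
q\,(y-\varphi(y))-(1-q)\,\varphi'(y)+O(1/d)=O(1/a).
\]
Each positive value of $a$ lasts at most $1/(1-q)$ periods in expectation. Since $\Psi(0,d)=0$, we get $nu_1\le\Psi(n,n)+O(\log n)=nG(r)+O(\log n)$. \qed

\begin{theorem}\label{thm:main}
Let $\mu$ range over all laws of motion on all finite state spaces.
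\begin{itemize}
\item[(i)] If $q\le1/2$, then $\inf_\mu v_0(\mu)=\lim_n v_0(\mu_n)=r/2$.
\item[(ii)] For every $q\in(0,1)$ and every $\rho\in(0,1]$, we have $\inf_\mu v_\rho(\mu)=G(r)$. Moreover, $\lim_nv_1(\mu_n)=G(r)$.
\end{itemize}
\end{theorem}

The idea behind (ii) is that $G(r)=\E(1-Y/r)^+$ for a standard exponential variable $Y$. When individual searches have small success probabilities, the hazard that player 1 accumulates up to his first hit is approximately distributed as $Y$. We design a motion under which player 2 can imitate a sample of the searches of player 1 without ever overlapping with his own earlier searches. His probability of a hit then grows linearly in the accumulated hazard of player 1, with slope about $1/r$.

\textsc{Proof.} By Propositions \ref{prop:greedy}--\ref{prop:static}, it only remains to show that $\inf_\mu v_\rho(\mu)\le G(r)$ for each fixed $\rho>0$.

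We begin with a way to turn a family of events into a motion. Let $\B_1,\dots,\B_K$ be disjoint finite sets, whose elements we call \emph{blocks}, and let an event $E_\beta$ be given for each block $\beta$. Take positive integers $L,\ell,m,M$. The state space consists of $m$ \emph{cells} for each block and $M$ further states. The first $KL\ell$ periods are split into $K$ \emph{phases}, and each phase into $L$ \emph{slots} of $\ell$ consecutive periods. A \emph{site} of $\beta\in\B_j$ is a pair consisting of a slot of phase $j$ and a cell of $\beta$.

Independently of each other and of the events, draw a uniform site $Z_\beta$ of each block, and a uniform \emph{resting state} among the $M$ further states. If $E_\beta$ occurs, the object spends the slot of $Z_\beta$ in the cell of $Z_\beta$. Conflicts between blocks are settled by a fixed order. At all other periods the object is in the resting state.

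A player \emph{covers} a site if he searches its cell during its slot. He \emph{catches} $\beta$ if $E_\beta$ occurs and he covers $Z_\beta$.

\textsc{Step 1.} Outside an event of probability at most $\sum_j|\B_j|^2/L+KL\ell/M$, each player has a hit in phase $j$ if and only if he catches a block of $\B_j$, for all $j\le K$.

\textsc{Proof of Step 1.} It suffices to exclude that two blocks draw the same slot, and that one of the first $KL\ell$ searches is made in the resting state. The two terms bound the probabilities of these events.

We now choose the blocks and events. Fix $\eta\in(0,1/2)$ and integers $K$ and $N\ge2^K$. Recursively, $\B_j$ consists of all tuples
\[
\gamma=(b;\beta_1,\dots,\beta_{j-1}),\qquad \beta_i\in\B_i,\quad b\in\{1,\dots,N\}\setminus\bigcup_{i<j}\lab(\beta_i).
\]
We call $b$ the \emph{label} of $\gamma$, and we set $\lab(\gamma)=\{b\}\cup\bigcup_{i<j}\lab(\beta_i)$. By induction $|\lab(\gamma)|\le2^{j-1}$, so no $\B_j$ is empty.

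Take independent uniform variables $U_\gamma$ on $[0,1]$, and let $E_\gamma=\{U_\gamma<h_\gamma\}$, where the random thresholds $h_\gamma\in[0,1]$ are defined recursively as follows. For $\gamma$ as above and $1\le i\le j$, put $\gamma_i=(b;\beta_1,\dots,\beta_{i-1})$ and
\begin{equation}\label{eq:F}
F_0=0,\qquad F_i=\min\Big\{1-\eta,\ \frac iK+(1-\eta)\sum_{k<i}h_{\beta_k}\Big\}.
\end{equation}
Then
\[
h_\gamma=\one\{\text{none of }E_{\gamma_1},\dots,E_{\gamma_{j-1}}\text{ occurs}\}\cdot\frac{F_j-F_{j-1}}{1-F_{j-1}}.
\]
By induction, $h_\gamma$ depends only on those $U_\beta$ for which $\beta$ belongs to an earlier phase and has its label in $\lab(\gamma)$. Let $\mathcal G_b$ be generated by the $U_\beta$ for which the label of $\beta$ is not $b$. Then $F_1,\dots,F_j$ are $\mathcal G_b$-measurable, while $U_{\gamma_1},\dots,U_{\gamma_j}$ are independent of $\mathcal G_b$. A telescoping product gives
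\begin{equation}\label{eq:survive}
\PP(\text{none of }E_{\gamma_1},\dots,E_{\gamma_i}\text{ occurs}\mid\mathcal G_b)=1-F_i\qquad(0\le i\le j).
\end{equation}

\textsc{Step 2.} There are $p\in(1,2]$ and $C$, depending only on $\eta$, such that $\|h_\gamma\|_p\le C/K$ for every block $\gamma$.

\textsc{Proof of Step 2.} Choose $p$ so close to $1$ that $\lambda=\eta^{(1-p)/p}$ satisfies $\lambda(1-\eta)<1$, and let $C=\lambda/(1-\lambda(1-\eta))$. By \eqref{eq:survive},
\[
\E h_\gamma^p=\E\big[(F_j-F_{j-1})^p(1-F_{j-1})^{1-p}\big]\le\lambda^p\,\E(F_j-F_{j-1})^p.
\]
Also $F_j-F_{j-1}\le 1/K+(1-\eta)h_{\beta_{j-1}}$, where the last term is absent if $j=1$. By induction, $\|h_\gamma\|_p\le\lambda(1+(1-\eta)C)/K=C/K$.

Next we fix the parameters and the strategy of player 2. Let
\[
r'=\frac1{1-\eta}\Big(\frac1{(1-\eta)(1-q)}-1\Big),\qquad m=\lceil(1-\eta)(1-q)\ell\rceil.
\]
The number $K$ is chosen in Step 4 and depends only on $\eta$. Given $K$, choose $N$ with $(1+Kr')2^K/N\le\eta$, and then $L$ with $\sum_j|\B_j|^2/L\le\eta/2$. Call $J$ \emph{regular} if in every slot player 2 has at least $m$ turns and player 1 has at least $q\ell/2$. Choose $\ell$ so large that $J$ is regular with probability at least $1-\eta$ and that $(1-\rho)^{q\ell/2}\le\eta$. Finally, choose $M\ge2KL\ell/\eta$.

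Player 2 draws a uniform label $b$. At the end of phase $j$ he picks uniformly one of the searches leaked in that phase. If it was made in a cell of a block of $\B_j$, he calls that block $\beta_j$. Otherwise, or if nothing leaked, $\beta_j$ is a fixed block of $\B_j$. During phase $j$ he covers, as far as his turns allow, all sites of $\gamma_j=(b;\beta_1,\dots,\beta_{j-1})$, provided that this tuple is a block. His other searches are arbitrary.

Fix a pure strategy of player 1, and from now on condition on a regular $J$. The searches of player 1 are then deterministic. Let $x_\beta$ be the fraction of the sites of $\beta$ that he covers, and let $\tau$ be the first phase in which he catches a block, with $\tau=K+1$ if there is none. The samples $\beta_1,\dots,\beta_K$ are independent of each other and of $(b,U,Z)$. Let $\pi_j$ be the law of $\beta_j$, and define $F_0,\dots,F_K$ from the samples by \eqref{eq:F}.

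In phase $j$ player 1 makes at most $L(\ell-m)$ searches, of which at least $x_\beta Lm$ are in cells of $\beta\in\B_j$. With probability at least $1-\eta$ some search leaks, and the one picked is then uniform among all of them. Hence
\begin{equation}\label{eq:sample}
x_\beta\le r'\pi_j(\beta)\qquad(\beta\in\B_j).
\end{equation}

\textsc{Step 3.} The probability that player 2 catches no block before phase $\tau$ is at most $\E[1-F_{\tau-1}]+\eta$.

\textsc{Proof of Step 3.} Define $\tau'$ like $\tau$, but ignoring all blocks $\beta$ with $b\in\lab(\beta)$. By \eqref{eq:sample},
\[
\PP(\tau'\ne\tau)\le\sum_\beta x_\beta\,\PP(b\in\lab(\beta))\le Kr'2^K/N.
\]
The probability that $b\in\lab(\beta_j)$ for some $j$ is at most $2^K/N$. If this does not happen, player 2 covers all sites of $\gamma_1,\dots,\gamma_K$. Condition on such a label $b$, the samples, $Z$ and $\mathcal G_b$. This determines $\tau'$, and by \eqref{eq:survive} player 2 catches nothing before phase $\tau'$ with probability at most $1-F_{\tau'-1}$. Since $\tau'\ge\tau$, this is at most $1-F_{\tau-1}$. The choice of $N$ gives the claim.

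\textsc{Step 4.} For a suitable $K$, we have $\E[1-F_{\tau-1}]\le G\big(r'/(1-\eta)\big)+2\eta$.

\textsc{Proof of Step 4.} Let $H_j=\sum_{\beta\in\B_j}\pi_j(\beta)h_\beta$ and $A_j=H_1+\dots+H_j$, with $A_0=0$. Put
\[
D_j=h_{\beta_j}-H_j,\qquad \Delta=\max_{j\le K}\Big|\sum_{i\le j}D_i\Big|+2\max_{j\le K}H_j.
\]
By Step 2, $\|H_j\|_p\le C/K$ and $\|D_j\|_p\le2C/K$. Given $U$, the $D_j$ are independent and centred. For such variables and $1\le p\le2$, the inequality of von Bahr and Esseen \cite{vBE} states that $\E|\sum_jD_j|^p\le2\sum_j\E|D_j|^p$. Together with Doob's maximal inequality, this yields
\[
\E\Delta\le\Big(\frac{4p}{p-1}+2\Big)\,C\,K^{1/p-1}.
\]
We choose $K$ so that the right-hand side is at most $\eta$.

Let $g(x)=(1-(1-\eta)x)^+$. Since $F_K=1-\eta$ and $g$ is $1$-Lipschitz,
\begin{equation}\label{eq:g}
1-F_{\tau-1}\le\eta+\one\{\tau\le K\}\,g\Big(\sum_{i\le\tau-2}h_{\beta_i}\Big)\le\eta+\Delta+\one\{\tau\le K\}\,g(A_\tau).
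\end{equation}
Define $\Phi(x)=\int_0^\infty g(x+y)\,r'e^{-r'y}\,dy$. As $g$ is convex and nonincreasing, $\Phi$ is convex and $0\le\Phi\le g$. Moreover, $\Phi'=-r'(g-\Phi)$ and $\Phi(0)=G(r'/(1-\eta))$.

Let $\mathcal F_{j}$ be generated by the variables $U_\beta,Z_\beta$ of the first $j$ phases. Then $H_j$ and $A_j$ are $\mathcal F_{j-1}$-measurable, and by \eqref{eq:sample} we have $\PP(\tau=j\mid\mathcal F_{j-1})\le\sum_{\beta\in\B_j}x_\beta h_\beta\le r'H_j$. So, on the event $\{\tau\ge j\}$,
\begin{align*}
\E\big[\one\{\tau=j\}g(A_j)+\one\{\tau>j\}\Phi(A_j)\mid\mathcal F_{j-1}\big]
&\le\Phi(A_j)+r'H_j\,(g(A_j)-\Phi(A_j))\\
&=\Phi(A_j)-H_j\Phi'(A_j)\ \le\ \Phi(A_{j-1}).
\end{align*}
Taking expectations and summing over $j\le K$ gives $\E[\one\{\tau\le K\}g(A_\tau)]\le\Phi(0)$. With \eqref{eq:g}, this proves Step 4.

Outside the exceptional event of Step 1, player 1 can win only if player 2 catches nothing before phase $\tau$. That exceptional event and the irregular sequences of turns each have probability at most $\eta$. Hence the law we constructed satisfies $v_\rho(\mu)\le G(r'/(1-\eta))+5\eta$. As $\eta\to0$, this bound tends to $G(r)$. \qed

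We now answer the second question of Section \ref{example}.

\begin{theorem}\label{thm:integer}
Let $q\le1/2$. If $1/q$ is an integer, then $v_0(\mu)\le q$ for every law $\mu$. Otherwise there is a Markov law $\mu$ with $v_0(\mu)>q$.
\end{theorem}

In the chain below, searches come in batches that are most effective when completed. The weaker player has just enough turns for one batch, whereas the stronger player has to leave his last batch unfinished.

\textsc{Proof.} The first assertion is part of Proposition \ref{prop:copy}. Suppose that the fractional part $\theta$ of $1/q$ is positive. Take a large integer $T$, and let $m=\lceil qT\rceil$ and $N=T^3$. Consider an array of cells with $N$ rows of $m$ cells each. For cells $x,y$ define
\[
R(x,y)=\begin{cases}0&\text{if $x$ and $y$ lie in different rows,}\\ 1&\text{if $x\neq y$ lie in the same row,}\\ 1-2m&\text{if }x=y,\end{cases}
\]
and put $R(\varnothing,y)=0$.

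The states are the cells, a terminal state, and hiding places $(x,i)$, where $x$ is a cell or $\varnothing$ and $1\le i\le M$. Let $\delta>0$ be small. Up to period $T$, an object in the cell $x$ or in a hiding place $(x,i)$ moves to each cell $y$ with probability $\delta(1-R(x,y))$. With the remaining probability it moves to a uniformly chosen hiding place $(x,i')$. Its initial distribution is that of a move from $(\varnothing,1)$. From period $T+1$ on, it is in the terminal state. This is a Markov law.

Player 1 picks a row uniformly and searches its cells one by one. If he has turns left, he continues with the next rows in cyclic order. After period $T$ he searches the terminal state.

Consider a pure strategy of player 2. We may assume that he searches only cells up to period $T$ and only the terminal state afterwards. Indeed, his other searches produce a hit with total probability at most $T/M$, so replacing them raises $u_1$ by at most $T/M$. Let $a_t$ be the cell searched at period $t\le T$, let $\xi_t=\one\{J_t=1\}-q$, and put
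\[
Q=\E\sum_{s<t\le T}\xi_t\,R(a_s,a_t).
\]

\textsc{Step 1.} We have $u_1=q+\delta^2Q+O(\delta^3)$, with a constant that depends neither on $M$ nor on the strategy of player 2.

\textsc{Proof of Step 1.} If there is no hit up to period $T$, player 1 wins with probability $q$. Therefore
\[
u_1-q=\E\sum_{t\le T}\xi_t\,\one\{\text{the first hit occurs at period }t\}.
\]
By symmetry, $\PP(X_t=y)$ has the same value $p_t$ for all cells $y$. The probability that the object is in a cell at three or more periods is $O(\delta^3)$. For $s<t\le T$ and cells $x,y$, it follows that $\PP(X_s=x,X_t=y)=\delta^2(1-R(x,y))+O(\delta^3)$. Given the turns and searches, the first hit thus occurs at period $t$ with probability
\[
p_t-(t-1)\delta^2+\delta^2\sum_{s<t}R(a_s,a_t)+O(\delta^3).
\]
Since $\E\xi_t=0$, the first two terms contribute nothing.

\textsc{Step 2.} If $T$ is large, then $Q\ge1$ for all such strategies of player 2.

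\textsc{Proof of Step 2.} Let $n_i$ be the number of turns of player $i$ up to period $T$. We split the pairs $s<t$ into three kinds.

Given $J$, two searches by different players lie in the same row with probability $1/N$. These pairs contribute at least $-mT^2/N\ge-1$ to $Q$.

Player 1 never repeats a cell, so the pairs of his searches contribute at least $(1-q)\,\E\binom{\min(n_1,m)}{2}$.

Suppose that player 2 makes $k$ searches in some row, $k_c$ of them in cell $c$. The sum of $R$ over these pairs is $\binom k2-2m\sum_c\binom{k_c}2$, which is at most $k^2/2$. As $\sum_ck_c^2\ge k^2/m$, it is also at most $mk-k^2/2\le m^2/2$. The largest sum of squares of numbers in $[0,1]$ whose total is at most $y$ is
\[
f(y)=\lfloor y\rfloor+(y-\lfloor y\rfloor)^2.
\]
Hence the pairs of searches of player 2 contribute at least $-q\,\frac{m^2}{2}\,\E f(n_2/m)$.

As $T\to\infty$, the bounded variables $n_1/m$ and $n_2/m$ converge in probability to $1$ and $1/q-1$. The function $f$ is continuous, and $f(1/q-1)=1/q-1-\theta(1-\theta)$. So, uniformly in the strategy of player 2,
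\[
Q\ge\frac{m^2}{2}\big(q\,\theta(1-\theta)-o(1)\big)-1,
\]
which proves Step 2.

Fix such a $T$. Against every strategy of player 2 we now have $u_1\ge q+\delta^2-O(\delta^3)-T/M$. Choosing first $\delta$ small and then $M$ large gives $v_0(\mu)>q$. \qed

\section{Extensions \& Variations}\label{extensions}

\subsection{Extensions that preserve the guarantees}

$\bullet$ \textbf{More players and arbitrary monitoring.} Suppose that there are several players and that player $i$ is active with probability $q_i\in(0,1)$. He sees only his own turns and searches, while his opponents may observe anything about past turns and searches and may collude. Together they behave like a single opponent with $\rho=1$. By Proposition \ref{prop:greedy} and the inequality $e^{-r}\ge(2-r)/(2+r)$, player $i$ can guarantee, up to any $\varepsilon>0$,
\[
G\Big(\frac{q_i}{1-q_i}\Big)\ge\frac{q_i}{2-q_i}>\frac{q_i}{2}.
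\]
So he keeps more than half of the share that he has in \cite{DFSV}. By Theorem \ref{thm:main} with $q\to0$, no larger constant factor is possible.

$\bullet$ \textbf{Overlooking.} Suppose that a search of the correct state $s$ fails with a probability $\delta_s<1$, independently across periods. Draw these failures in advance, and replace $X_t$ by a symbol that cannot be searched whenever the object would be overlooked. The proofs of Propositions \ref{prop:value}--\ref{prop:copy} then apply unchanged.

\subsection{Variations with partial answers}

$\bullet$ \textbf{The size of the weaker player's gain.} The gain in the proof of Theorem \ref{thm:integer} is tiny. With non-Markov laws we can quantify it. Write $1/q=k+\theta$, with an integer $k\ge2$ and $\theta\in[0,1)$. Then
\begin{equation}\label{eq:gain}
\frac{1-\theta}{k}+\frac{\theta}{k+1}\ \le\ \sup_\mu v_0(\mu)\ \le\ \frac1k.
\end{equation}
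For example, a player with $q=2/5$ can come arbitrarily close to $5/12$.

The upper bound is in Proposition \ref{prop:copy}. For the lower bound we use the construction at the start of the proof of Theorem \ref{thm:main}. Let $T_1,\dots,T_N$ be independent and uniform on $\{1,\dots,K\}$, and take $\B_j=\{(b,j):1\le b\le N\}$ and $E_{(b,j)}=\{T_b=j\}$. Fix $\theta'\in(\theta,1)$ and let $m=\lceil\ell/(k+\theta')\rceil$. Taking $L$, $\ell$ and $M$ large, in this order, we may assume up to an arbitrarily small probability that hits and catches agree and that player 1 has at least $m$ turns in every slot. He draws $b$ uniformly and covers all sites of $(b,1),\dots,(b,K)$.

Fix such turns and a pure strategy of player 2. In each phase, the fractions of the blocks that player 2 covers sum to at most $k-1+\theta'$. Suppose that $T_b=j$, and let $t=j/K$. Averaged over $b$, player 2 catches $(b,j)$ with probability at most $k/N$. For each $b'\ne b$, he catches one of $(b',1),\dots,(b',j)$ with some probability $y_{b'}\le t$. Given $b$, these events are independent, and $\sum_{b'}y_{b'}\le(k-1+\theta')t$. Since $\log(1-y)$ is concave and decreasing,
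\[
\prod_{b'\neq b}(1-y_{b'})\ge(1-t)^{k-1}(1-\theta't).
\]
Average over $j$, and let $K,N\to\infty$ and $\theta'\to\theta$. The resulting bound $\int_0^1(1-t)^{k-1}(1-\theta t)\,dt$ is the left-hand side of \eqref{eq:gain}.

$\bullet$ \textbf{Markov laws with rare leaks.} The laws $\mu_n$ are Markov, so Theorem \ref{thm:main} also gives the infimum over Markov laws when $\rho=1$, and when $\rho=0$ and $q\le1/2$. For $0<\rho<1$ the guarantee $G(r)$ holds for Markov laws, but our proof that it cannot be improved uses a motion with memory.

\section{Conclusion}\label{conclusion}

We determined what a player who cannot see his opponent's searches is able to guarantee, in the worst case over all motions that are independent of the play. The answer is $r/2$ if nothing leaks and $q\le1/2$, and it is $1-(1-e^{-r})/r$ as soon as his searches leak with positive probability. Under complete secrecy, the weaker player can exceed his proportional share for some Markov law exactly when $1/q$ is not an integer. Two questions remain open: the exact value of the supremum in \eqref{eq:gain}, and whether rare leaks are as damaging as full observation within the class of Markov laws.

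\end{document}
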